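# LIMITS ON GENERATING LOW-DEGREE 2-SPANNERS UNDER PLANTED DENSE SUBGRAPH HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kortsarz and Peleg gave three approximation algorithms for 2-spanners of small maximum degree. The first has ratio $\tilde O(\Delta^{1/4})$. The second has degree $O(\Delta^*\log n)+2\sqrt{|E|}$, where $\Delta^*$ is the optimum. The third has ratio $O(k\log n)$ when only the edges of $k$ given vertices must be spanned. This paper bounds how far each can be improved. Assume the planted dense subgraph conjecture, in the form that polynomial-size circuits have vanishing detection advantage. We show that ratio $\Delta^{1/6-\delta}$ is then unattainable in polynomial time, and that the additive term cannot be lowered to $|E|^{1/2-\delta}$. For the third problem we give an unconditional algorithm with ratio $O(k^{1/4}\log^2(2k)\log n)$. We prove that its exponent $1/4$ is optimal under an analogue of the conjecture, formulated here, for hypergraphs with edges of polynomial size. All the lower bounds come from a reduction from detecting one planted set to recognizing hypergraphs that are entirely covered by planted sets.

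**Key words.** graph spanners, hardness of approximation, planted dense subgraph, hardness amplification

**AMS subject classifications.** 05C80, 05C85, 68Q17, 68W25

## 1. Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree $\Delta$. A set $E'\subseteq E$ *2-spans* an edge if it contains that edge or the other two sides of a triangle on it. The problem LD-2SP asks for a set that 2-spans every edge and has the least possible maximum degree, denoted $\Delta^*$.

Kortsarz and Peleg [KP98] proved that LD-2SP is hard to approximate within $\Omega(\log n)$, and they gave an $\tilde O(\Delta^{1/4})$ approximation. For sparse graphs they obtained degree $O(\Delta^*\log n)+2\sqrt{|E|}$. They also considered the variant in which only the edges touching a set $K$ of $k$ *terminals* must be 2-spanned. We call it TLD-2SP. Their ratio for it is $O(k\log n)$.

Chlamtáč, Dinitz, and Krauthgamer [CDK12] reduced LD-2SP to a dense subgraph problem and lowered the exponent of $\Delta$ to $3-2\sqrt2+\delta$, where $3-2\sqrt2=0.1715\ldots$. Polynomial hardness is known for stretch at least 3 [CD16]. For stretch 2 we know of no published superlogarithmic lower bound.

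Our first results assume the planted dense subgraph conjecture for polynomial-size circuits (Hypothesis 2.1). For every $\delta>0$, we show that LD-2SP has no polynomial-time approximation with ratio $\Delta^{1/6-\delta}$ or $n^{1/8-\delta}$. The best exponent of $\Delta$ then lies between $0.1666$ and $0.1716$. We also show that the exponent $1/2$ in the additive term of [KP98] is optimal, even if the factor $O(\log n)$ is relaxed to $n^{o(1)}$.

For TLD-2SP we give a deterministic algorithm with ratio $O(k^{1/4}\log^2(2k)\log n)$. We rule out ratio $k^{1/4-\delta}\operatorname{polylog} n$ under Hypothesis 2.2, a hypergraph analogue of the conjecture. The parameter range of that hypothesis is new, and we do not derive it from Hypothesis 2.1. Under Hypothesis 2.1 alone, taking $K=V$ shows that the exponent of $k$ is at least $1/8$.

The obstacle to such lower bounds is that a spanner must handle *every* edge. A planted dense subgraph is cheap to span, but it holds few of the edges. The noise that hides it is expensive to span. One can replace the noise by more planted subgraphs, but a polynomial number are needed. Each adds an inverse polynomial detection advantage, and the total is large. Counting short cycles, for instance, may expose the result.

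We get around this with a random process that both plants subgraphs and deletes edges. The deletions are biased so as to cancel the low-degree statistics of the plantings. The hypothesis implies that the remaining statistics are invisible, up to any inverse polynomial error. It also implies that the required deletion rates are essentially bounded away from zero. The process can therefore run until no original edge is left.

The closest earlier technique is that of Nagda and Raghavendra [NR25]. Under the planted clique hypothesis, they show that low-degree polynomials are optimal distinguishers, and they construct planted distributions with any prescribed inverse polynomial advantage. Lemma 3.2 is an amplification statement of their kind, and like theirs it uses the damping of high degrees by noise. The new ingredients are the deletion process and the covering theorem it yields.

The helper vertices in our constructions follow [KP98, §4]. Our algorithm combines greedy star selection [KP94], exponential prices [PST95], and the degree and neighborhood procedures for dense subgraphs of [FKP01, BCC+10].

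## 2. Preliminaries

A vertex $x$ *2-helps* the edge $(u,v)$ if $(x,u)$ and $(x,v)$ are both chosen. Approximation algorithms may be randomized, with success probability at least $2/3$. The abbreviation w.h.p. means with probability $1-o(1)$.

For a given edge size $r$, let $\mathcal G(W,p)$ be the random hypergraph that contains each $r$-subset of $W$ independently with probability $p$. Let $\Omega$ be the set of $r$-subsets of $[N]$.

A *planted model* has parameters $(N,r,s,p_0,q)$. Its *noise* is $Y\sim\mathcal G([N],p_0)$. Independently, its *planted hypergraph* is $H\sim\mathcal G(S,q)$ for a uniformly random $s$-set $S\subseteq[N]$. The model is *undetectable* if, for every family of polynomial-size circuits, the probabilities of accepting $Y$ and $Y\cup H$ differ by $o(1)$. Hypergraphs are given as sorted lists of edges. Below, $t$ is an integer tending to infinity.

**HYPOTHESIS 2.1.** *For every $\epsilon\in(0,1)$, the model with*
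$$N=t^6,\qquad r=2,\qquad s=t^3,\qquad p_0=t^{-4},\qquad q=t^{-2-\epsilon}$$
*is undetectable.*

This is the planted dense subgraph conjecture [BCC+10], [CM18, Conjecture 2] at noise density $N^{-2/3}$ and planted size $\sqrt N$, stated for circuits. It asks only for advantage $o(1)$. Matching lower bounds are known for the Sherali–Adams hierarchy [CM18] and for low-degree polynomials [DMW23].

**HYPOTHESIS 2.2.** *For every $\epsilon\in(0,1)$ there is a constant $C$ such that the model with*
$$N=t^4,\qquad r=\lceil t^{1-\epsilon}\rceil,\qquad s=t^2,\qquad p_0=t^C\Big/\binom Nr,\qquad q=t^2\Big/\binom sr$$
*is undetectable.*

Here about $t^2$ edges inside a set of $t^2$ vertices are hidden among about $t^C$ random edges. This is a version of the unbalanced expansion assumption of [ABW10], with edges of polynomial size. Adding noise preserves undetectability, so we take $C$ to be an integer with $C\ge10$.

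The parameters are those suggested by subgraph counting. For fixed $j$, the expected number of $j$-tuples of edges of $H$ that cover at most $jr-x$ vertices is $O(t^{2j-2\epsilon x})$. So w.h.p. only patterns with $x\le j/\epsilon$ occur in $H$. Such a pattern has $\Omega(t^{Cj-4j/\epsilon})$ expected copies in $Y$. For large $C$, the square root of this number far exceeds the $O(t^{2j})$ copies in $H$. This is only evidence for the hypothesis, and it is not used below.

Call a model *admissible* if it meets two conditions.

1. We have $r^2=o(N)$ and $1\le p_0|\Omega|\le N^{O(1)}$.
2. There are a constant $j_0$ and a number $1\le h\le N^{O(1)}$ such that $H$ is w.h.p. *typical*. This means that $h\le|H|\le4h$ and that any two edges of $H$ share at most $j_0$ vertices.

The first model is admissible with $h=t^{4-\epsilon}/4$. The second is admissible with $h=t^2/2$, since the expected number of pairs of edges sharing at least $j$ vertices is at most $t^4(r^2/s)^j=O(t^{4-2\epsilon j})$.

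Besides Chernoff bounds, we use four classical facts.

**LEMMA 2.3.**

(a) (See [ES81].) *Let $\Phi$ be a function of independent variables $Y_1,\dots,Y_m$, and put $\Phi_I=\mathbb E[\Phi\mid Y_i,\ i\in I]$. The functions $\Phi^{=I}=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\Phi_{I'}$ are orthogonal and sum to $\Phi$.*

(b) (See [Rad46].) *Every finitely supported distribution on $\mathbb R^b$ has a centerpoint. This is a point in the convex hull of the support such that each closed halfspace containing it has probability at least $1/(b+1)$.*

(c) (Gauss–Radau quadrature; see [Gau04].) *For each $d$ there are nodes $0=u_0<u_1<\dots<u_d<1$ and positive weights $\omega_i$ such that $\int_0^1f=\sum_i\omega_if(u_i)$ for all polynomials $f$ of degree at most $2d$.*

(d) (See [Gol84].) *In a graph with positive vertex weights, a nonempty vertex set maximizing the ratio of induced edges to weight can be found in polynomial time.*

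## 3. Covering a random hypergraph by planted sets

Fix an admissible, undetectable model. Fix a constant $\eta>0$ such that $m=\lceil N^\eta\rceil$ satisfies $mp_0\le1/2$, and put
$$p=1-(1-p_0)^m,\qquad M=p|\Omega|.$$
Thus $mp_0/2\le p\le mp_0\le1/2$ and $1\le M\le N^{O(1)}$.

Let $W$ be a vertex set of polynomial size. Let $\mathcal U$ be a family of polynomially many $N$-subsets of $W$, called *blocks*, such that every $r$-subset of $W$ lies in at least $\lambda\ge1$ blocks. Let $T\le N^{O(1)}$ be an integer with
$$T\ \ge\ \ln^2N\cdot\max\Big\{\frac M{\lambda h},\ \frac Ns\Big\}.\tag{1}$$

A hypergraph on $W$ is *covered* if one can choose, in each block $U$, a list of at most $2T$ subsets of size $s$ so that the following hold.

- Each vertex of $U$ belongs to at most $2Ts/N$ sets in the list of $U$.
- Each edge can be assigned to a chosen set that contains it, with at most $4h$ edges assigned to any set.

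**THEOREM 3.1.** *In this setting, suppose that a randomized polynomial-time algorithm with advice accepts every covered hypergraph with probability at least $2/3$. Then it accepts $\mathcal G(W,p)$ with probability at least $2/3-o(1)$.*

Sections 3.1 and 3.2 work inside a single block, identified with $[N]$.

### 3.1. Reduction to low degree

We identify a hypergraph $Z\subseteq\Omega$ with its indicator vector, and let $X\sim\mathcal G([N],p)$. For $J\subseteq\Omega$ put $\varphi_J(Z)=\prod_{e\in J}(Z_e-p)$. These functions are orthogonal under $X$, with $\mathbb E\varphi_J^2=(p(1-p))^{|J|}$.

Write $\partial_eF(Z)=F(Z\cup\{e\})-F(Z\setminus\{e\})$, and let $\partial_J$ be the composition of the $\partial_e$ over $e\in J$. Every $F:2^\Omega\to\mathbb R$ has the expansion
$$F=\sum_JF_J\varphi_J,\qquad F_J=\mathbb E\,\partial_JF(X).$$
For fixed $H$, the expectation $\mathbb E\varphi_J(X\cup H)$ equals $(1-p)^{|J|}$ if $J\subseteq H$, and $0$ otherwise.

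Call $F$ *$\sigma$-tractable* if a randomized algorithm with advice, on input $Z$, returns a number of absolute value at most $M+|Z|$ and of expectation $F(Z)$. Its description length and expected time must be at most $(N+|Z|)^\sigma$. A statement about *all tractable* $F$ is meant for each fixed $\sigma$, for large $N$, uniformly over the $\sigma$-tractable functions. We describe computations over the reals. Keeping polynomially many bits changes the estimates below by exponentially small amounts.

**LEMMA 3.2.** *For every constant $a$ there is a constant $d$ such that, with $\gamma=N^{-a}$, every tractable $F$ satisfies*
$$\Big|\,\mathbb E_XF(X\cup H)-\sum_{J\subseteq H,\ |J|\le d}(1-p)^{|J|}F_J\Big|\le\gamma$$
*w.h.p. over $H$. The constant $d$ does not depend on $\sigma$.*

*Proof.* Choose $d\ge1$ with $M^2m^{-(d+1)}\le N^{-2a-6}$, and put $R=F-\sum_{|J|\le d}F_J\varphi_J$. We must bound $\mathbb E_XR(X\cup H)$.

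We have $|F_J|\le2^d(2M+d)$ for $|J|\le d$, and
$$\sum_{|J|\le d}F_J\varphi_J(Z)=\sum_{I\subseteq Z,\ |I|\le d}\ \sum_{i\le d-|I|}(-p)^i\sum_{J\supseteq I,\ |J\setminus I|=i}F_J .$$
The innermost sum has at most $|\Omega|^i$ terms, and $p^i|\Omega|^i=M^i$. Hence $|R(Z)|\le(N+|Z|)^{O(1)}$, with an exponent independent of $\sigma$. Sampling $J$ in the innermost sum gives an efficient unbiased estimator of $R(Z)$ with polynomial variance.

Write $X=Y_1\cup\dots\cup Y_m$ with independent $Y_i\sim\mathcal G([N],p_0)$. Fix a constant $i\ge1$. Let $Z=Y_1\cup\dots\cup Y_i$, whose density is $p_i\le ip_0$, and define
$$R_i(\cdot)=\mathbb E\,R(\,\cdot\,\cup Y_{i+1}\cup\dots\cup Y_m).$$
We have $\mathbb E[X_e-p\mid Z]=(1-p_0)^{m-i}(Z_e-p_i)$. Its variance is at most $p_i(1-p)\le(2i/m)\,p(1-p)$. All terms of $R$ have degree above $d$, and $\mathbb EF(X)^2\le5M^2$. Therefore
$$\mathbb ER_i(Z)^2\le5M^2(2i/m)^{d+1}=O(N^{-2a-6}).$$
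So $|R_i(Z)|\le N^{-a-2}$ w.h.p.

Consider the test that adds $Y_2,\dots,Y_i$ to its input, estimates $R_i$ within $N^{-a-2}$, and accepts if the estimate has absolute value at most $2N^{-a-2}$. It accepts $Y_1$ w.h.p. By undetectability it accepts $Y_1\cup H$ w.h.p. Thus
$$|R_i(Z\cup H)|\le3N^{-a-2}\quad\text{w.h.p.}\tag{2}$$

It remains to pass from typical values to the mean. For a typical $H$ put $\Phi=R(H\cup Y_1\cup\dots\cup Y_m)$. This is a symmetric function of the $Y_i$ with $\mathbb E\Phi^2\le N^{O(1)}$. By Lemma 2.3(a), for a large enough constant $j$,
$$\mathbb E\big(\Phi^{=[j]}\big)^2\le\mathbb E\Phi^2\Big/\binom mj\le N^{-2a-6}.$$
So $|\Phi^{=[j]}|\le N^{-a-2}$ w.h.p. By (2), w.h.p. $|\Phi_I|\le3N^{-a-2}$ for all nonempty $I\subseteq[j]$. The definition of $\Phi^{=[j]}$ now gives $|\Phi_\emptyset|\le3\cdot2^jN^{-a-2}\le\gamma$ w.h.p. Finally, $\Phi_\emptyset=\mathbb E_XR(X\cup H)$ depends on $H$ alone. □

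Fix $a$ so that $\gamma\le1/(NT|\mathcal U|)$, and fix the corresponding $d$. We next replace the low-degree sum by one that does not depend on $H$.

Consider the sets of at most $d$ edges in which any two edges share at most $j_0$ vertices. A *type* is an orbit of such sets under the permutations of $[N]$. It is determined by the number of edges and the sizes of the Venn cells lying in two or more edges. Hence there are $O(1)$ types.

Let $\nu_\tau(H)$ count the subsets of $H$ of type $\tau$. Let $\nu^*$ be a centerpoint of the vector $\nu(H)$, conditioned on $H$ being typical. Put $c_J=\nu^*_\tau/|\tau|$ for $J\in\tau$, and $c_J=0$ if $J$ has no type. Then
$$c_\emptyset=1,\qquad c_{\{e\}}\ge h/|\Omega|,\qquad c_J\ge0,\qquad\sum_Jc_J\le N^{O(1)}.$$
Define the linear functional
$$L(F)=\sum_Jc_J(1-p)^{|J|}F_J .$$

**LEMMA 3.3.** *For every tractable $F$ there is a typical $H$ with*
$$\mathbb E_{X,\pi}F(X\cup\pi H)\ge L(F)-\gamma,$$
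*where $\pi$ is a uniformly random permutation of $[N]$.*

*Proof.* Apply Lemma 3.2 to the tractable function $Z\mapsto\mathbb E_\pi F(\pi Z)$. Its coefficient at $J$ is the average of $F_{J'}$ over the orbit of $J$. So for typical $H$, the sum in that lemma is a linear function of $\nu(H)$, whose value at $\nu^*$ is $L(F)$. By Lemma 2.3(b), this sum is at least $L(F)$ with probability $\Omega(1)$. Lemma 3.2 fails with probability $o(1)$, so some typical $H$ satisfies both. □

### 3.2. The deletion rates

The next lemma shows that the effect of planting can be undone by deleting single edges, each at a rate bounded below.

**LEMMA 3.4.** *There are functions $\rho_e(Z)$, for $e\in\Omega$, with the following properties.*

(i) *The value $\rho_e(Z)$ does not depend on $Z_e$. It is computable from $e$ and $Z$ in polynomial time with advice.*

(ii) *We have $\theta\le\rho_e(Z)\le(N+|Z|)^{O(1)}$, where $\theta=\omega_0h/(2M)$ and $\omega_0$ is the constant of Lemma 2.3(c).*

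(iii) *Every $F:2^\Omega\to[0,1]$ satisfies $\sum_ep\,\mathbb E[\rho_e\,\partial_eF]\le L(F)-\mathbb EF+\gamma$.*

*Proof.* For $u\in[0,1]$ put
$$\ell_{e,u}=\sum_{J\ni e}c_J\,(u/p)^{|J|-1}\varphi_{J\setminus\{e\}},\qquad b_e=\frac{1-p}p\int_0^1\ell_{e,u}\,du,\qquad\rho_e=\max\{b_e,\theta\}.$$
Expanding the products gives
$$b_e(Z)=(1-p)\sum_{I:\ e\in I\subseteq Z\cup\{e\}}p^{-|I|}\sum_{J\supseteq I}(-1)^{|J\setminus I|}\frac{c_J}{|J|}.$$
The summand for $I$ depends only on the type $\tau$ of $I$, and vanishes if $I$ has no type. So $O(1)$ numbers suffice as advice, which proves (i).

By symmetry, $\sum_{J\supseteq I}c_J\le2^d\sum_Jc_J/|\tau|$. Also $|\tau|\ge|\Omega|^{|I|}N^{-O(1)}$. To see this, draw $|I|$ uniform edges one after another. Since $r^2=o(N)$, each meets the union of its predecessors in exactly a prescribed set of at most $\min\{r,dj_0\}$ vertices with probability at least $(1-o(1))N^{-dj_0}$. As $p|\Omega|\ge1$, each summand is polynomially bounded. This proves (ii).

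By orthogonality, every function $\chi$ that does not depend on the coordinate $e$ satisfies
$$\mathbb E[\chi\,\ell_{e,u}]=\sum_{J\ni e}c_J\,(u(1-p))^{|J|-1}\chi_{J\setminus\{e\}}.\tag{3}$$
Take $\chi=\partial_eF$, integrate over $u$, and sum over $e$. Each nonempty $J$ is counted $|J|$ times with weight $1/|J|$, so
$$\sum_ep\,\mathbb E[b_e\,\partial_eF]=L(F)-\mathbb EF .$$
Since $|\partial_eF|\le1$, property (iii) will follow from
$$\sum_ep\,\mathbb E(\theta-b_e)_+\le\gamma.\tag{4}$$

Let $\chi^e$ be the indicator of $b_e<\theta$. Obtain $Z^{(u)}$ from $Z$ by keeping each coordinate with probability $u$, and otherwise resampling it with bias $p$. Define
$$\Psi_u(Z)=\sum_e(Z_e-p)\,\mathbb E\chi^e(Z^{(u)}).$$
This function is tractable, by the estimator $\sum_{e\in Z}\chi^e(Z^{(u)})-M\chi^{e'}(Z^{(u)})$ with $e'$ uniform in $\Omega$.

For any fixed hypergraph $H'$ we have $\mathbb E\Psi_u(X\cup H')\ge0$. Indeed, the terms with $e\notin H'$ have mean zero, and the other terms are nonnegative. Lemma 3.3, applied to $-\Psi_u$, therefore gives $L(\Psi_u)\ge-\gamma$.

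The coefficient of $\Psi_u$ at $J$ is $u^{|J|-1}\sum_{e\in J}\chi^e_{J\setminus\{e\}}$. By (3),
$$L(\Psi_u)=(1-p)\sum_e\mathbb E[\chi^e\ell_{e,u}].$$
This is a polynomial in $u$ of degree less than $d$, and $\ell_{e,0}=c_{\{e\}}\ge ph/M$. The weights in Lemma 2.3(c) are positive and sum to 1, so
$$\sum_ep\,\mathbb E[\chi^eb_e]=\int_0^1L(\Psi_u)\,du\ \ge\ \omega_0L(\Psi_0)-\gamma\ \ge\ \theta\sum_ep\,\mathbb E\chi^e-\gamma .$$
This is (4). □

### 3.3. The process

We now prove Theorem 3.1. Put $B=N+|\mathcal U|(2M+8Th)$. Choose an integer $\Lambda\le N^{O(1)}$ such that $1+\sum_{e\in Z}\rho_e(Z)\le\Lambda$ whenever $|Z|\le B$.

For a block $U$ and a typical $H$, a *$(U,H)$-step* acts on a hypergraph on $W$ as follows. Let $Z$ be the set of its edges inside $U$. If $|Z|>B$, do nothing. Otherwise perform at most one of these mutually exclusive moves.

- With probability $1/\Lambda$, add a uniformly random copy $\pi H$ inside $U$, and append its vertex set $\pi S$ to the list of $U$.
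- For each $e\in Z$, with probability $\rho_e(Z)/\Lambda$, delete $e$.

**CLAIM 3.5.** *Let $F$ be the rejection probability of a polynomial-time algorithm with advice on hypergraphs on $W$. For each block $U$ there is a typical $H$ such that applying a $(U,H)$-step to $\mathcal G(W,p)$ lowers the expectation of $F$ by at most $3\gamma/\Lambda$. This holds uniformly for any fixed polynomial bound on time and advice.*

*Proof.* Averaging over the edges not contained in $U$ turns $F$ into a tractable function on $2^\Omega$ with values in $[0,1]$. If we ignore the cap $B$, then $\Lambda$ times the change in expectation is
$$\mathbb EF(X\cup\pi H)-\mathbb EF-\sum_ep\,\mathbb E[\rho_e\,\partial_eF].$$
By Lemmas 3.3 and 3.4, this is at least $-2\gamma$ for a suitable $H$. Since $B\ge2M+N$, the Chernoff bound shows that the cap contributes an exponentially small error. □

*Proof of Theorem 3.1.* Let $F_0$ be the rejection probability of the given algorithm. Let $U_1,\dots,U_Q$ list every block $T\Lambda$ times, so that $Q=T\Lambda|\mathcal U|$.

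Given $F_{i-1}$, choose $H_i$ by applying Claim 3.5 to $F_{i-1}$ and $U_i$. Let $F_i(Z)$ be the expectation of $F_{i-1}$ after a $(U_i,H_i)$-step from $Z$. Thus $F_i$ is evaluated by performing steps $i,i-1,\dots,1$ and then running the given algorithm. With $H_1,\dots,H_i$ as advice, one polynomial bounds the time and advice of all the $F_i$. So the claim applies at every stage, and under $\mathcal G(W,p)$,
$$\mathbb EF_Q\ge\mathbb EF_0-3\gamma T|\mathcal U|=\mathbb EF_0-o(1).\tag{5}$$

Now start from $\mathcal G(W,p)$ and perform steps $Q,\dots,1$. By (1) and the Chernoff bound, w.h.p. each list receives at most $2T$ sets, and each vertex occurs at most $2Ts/N$ times in each list. Also, w.h.p. there are at most $N+2M|\mathcal U|$ initial edges. When these events hold, the cap is never exceeded.

Each initial edge lies in the block of at least $\lambda T\Lambda$ steps. The probability that the cap is never exceeded and this edge is never deleted is at most
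$$(1-\theta/\Lambda)^{\lambda T\Lambda}\le\exp(-\omega_0\ln^2N/2).$$
So w.h.p. every initial edge is deleted at some time. Each final edge then belongs to one of the planted copies, and each copy has at most $4h$ edges. Hence the final hypergraph is covered w.h.p., and $\mathbb EF_Q\le1/3+o(1)$. Together with (5), this proves the theorem. □

## 4. A polynomial hardness result for LD-2SP

### 4.1. The construction

Fix $\epsilon\in(0,1/6)$ and use the model of Hypothesis 2.1, with $t$ even. Take $m=\lceil t^\epsilon\rceil$, so that $p=\Theta(t^{-4+\epsilon})$ and $M=\Theta(t^{8+\epsilon})$.

Let $|W|=t^8$. Take $t^3$ partitions of $W$, each into $t^2$ blocks of size $N=t^6$. In independent random partitions, a given pair shares a block $(1-o(1))t$ times on average. By the Chernoff bound we may fix the partitions so that every pair lies in at least $\lambda=t/2$ blocks. Then $T=\lceil t^{3+3\epsilon}\rceil$ satisfies (1).

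Split $W$ into halves $W_1$ and $W_2$. Split each block into at most $t^3+1$ *groups* of size at most $t^3$, each contained in one half.

Let $X$ be a graph on $W$, and let $w\ge1$ be a polynomially bounded integer. The graph $G_w(X)$ has $w$ *copies* of each vertex of $W$, $2T$ *hubs* for each block, and one *helper* for each group. Its edges fall into three classes.

- $\mathcal E_1$: for each edge of $X$ between $W_1$ and $W_2$, all $w^2$ edges between the copies of its endpoints.
- $\mathcal E_2$: each hub of a block is joined to all copies of the vertices of that block.
- $\mathcal E_3$: each helper is joined to all copies of the vertices of its group, and to all hubs of its block.

### 4.2. The main claim

**LEMMA 4.1.** *If $X$ is covered, then $G_w(X)$ has a 2-spanner of maximum degree at most $3Tw$.*

*Proof.* Take all of $\mathcal E_3$, which 2-spans $\mathcal E_2$. Join the $i$th hub of each block to the copies of the vertices in the $i$th set of that block's list. This 2-spans $\mathcal E_1$.

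A copy has degree at most $t^3(1+2Ts/N)=t^3+2T$. A hub has degree at most $t^3+1+t^3w$. A helper has degree at most $t^3w+2T$. □

**LEMMA 4.2.** *If $X\sim\mathcal G(W,p)$, then w.h.p. every 2-spanner of $G_w(X)$ has maximum degree above $t^{4-3\epsilon}w$.*

*Proof.* Put $\ell=2\ln|W|$, and let $e(A)$ count the edges of $X$ inside $A$. We have $\mathbb E\exp(e(A))\le\exp(p|A|^2)$. By Markov's inequality and a union bound, w.h.p.
$$e(A)\le\ell|A|+p|A|^2\qquad\text{for all }A\subseteq W.\tag{6}$$
Also $|\mathcal E_1|\ge pt^{16}w^2/5$ w.h.p.

Suppose that a 2-spanner has maximum degree at most $Dw$, where $D=t^{4-3\epsilon}$. Only hubs can 2-help edges of $\mathcal E_1$, because $\mathcal E_1$ is bipartite and each helper sees only one side.

Fix a hub, and let $x_v$ be the fraction of the copies of $v$ joined to it in the spanner. Then $\sum_vx_v\le D$. Let $A$ contain each $v$ independently with probability $x_v$. By (6) and $pD\le1$, the number of edges of $\mathcal E_1$ that this hub 2-helps is at most
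$$w^2\,\mathbb E\,e(A)\le w^2\big(\ell D+p(D^2+D)\big)=O(w^2\ell D).$$
There are $2Tt^5$ hubs, and the spanner itself contains at most $t^8w\cdot Dw$ edges of $\mathcal E_1$. So it 2-spans $O(w^2t^{12}\log t)$ edges of $\mathcal E_1$. This contradicts $|\mathcal E_1|=\Omega(w^2t^{12+\epsilon})$. □

In a covered $X$, each vertex lies in at most $2T$ chosen sets, so its degree is at most $2Tt^3$. Hence for covered $X$ the graph $G_w(X)$ satisfies
$$\Delta=O(t^{6+3\epsilon}w),\qquad n=O(t^{8+3\epsilon}w),\qquad|E|=O(t^{14+3\epsilon}w^2).\tag{7}$$

**THEOREM 4.3.** *Assume Hypothesis 2.1, and let $\delta>0$. No polynomial-time algorithm approximates LD-2SP with ratio $O(\Delta^{1/6-\delta})$, with ratio $O(n^{1/8-\delta})$, or with ratio $O(|E|^{1/14-\delta})$.*

*Proof.* We may assume $\delta<1/14$. Take $w=1$ and $\epsilon=\delta/10$. Given $X$, run the supposed algorithm on $G_w(X)$. Accept if it returns a 2-spanner of maximum degree at most $t^{4-3\epsilon}w$.

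If $X$ is covered, then by (7) each of the three ratios is $o(t^{1-6\epsilon})$. By Lemma 4.1 we accept with probability at least $2/3$. By Lemma 4.2 we accept $\mathcal G(W,p)$ with probability $o(1)$. This contradicts Theorem 3.1. □

## 5. Sparse graphs

The next theorem shows that the additive term $2\sqrt{|E|}$ of [KP98, §8] has the best possible exponent under our hypothesis.

**THEOREM 5.1.** *Assume Hypothesis 2.1. For every $\delta\in(0,1/2)$ there is $\delta'>0$ such that no polynomial-time algorithm for LD-2SP guarantees maximum degree $O(n^{\delta'}\Delta^*+|E|^{1/2-\delta})$.*

*Proof.* Take $\epsilon=1/12$, $b=\lceil4/\delta\rceil$, $w=t^b$, and $\delta'=1/(3b+27)$. For covered $X$, (7) gives
$$n^{\delta'}=O(t^{1/3}),\qquad|E|^{1/2-\delta}=O(t^8w^{1-2\delta})=O(w).$$
By Lemma 4.1, the guaranteed degree on $G_w(X)$ is $O(t^{1/3}Tw)=o(t^{4-3\epsilon}w)$. The test in the proof of Theorem 4.3 again contradicts Theorem 3.1. □

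For graphs with $O(n)$ edges, [KP98] obtains ratio $\tilde O(n^{1/6})$. Under the same hypothesis, a polynomial ratio is unavoidable here too.

**COROLLARY 5.2.** *Assume Hypothesis 2.1, and let $\delta>0$. On graphs with at most $2n$ edges, LD-2SP has no polynomial-time approximation with ratio $O(n^{1/14-\delta})$.*

*Proof.* Attach a pendant path with $|E|$ new edges to $G_1(X)$. The optimum grows by at most 1 and does not decrease. The new graph has $n=\Theta(|E|)$ vertices and at most $2n$ edges, so the proof of Theorem 4.3 applies. □

## 6. Spanning the edges of $k$ vertices

In TLD-2SP only the edges that touch a terminal must be 2-spanned. The maximum degree is still taken over all vertices.

### 6.1. The lower bound

Fix $\epsilon\in(0,1)$ and use the model of Hypothesis 2.2. Take $m=t$, so that $M=\Theta(t^{C+1})$. Use the single block $W=[N]$, with $\lambda=1$. Let $T$ be the least multiple of $N=t^4$ that satisfies (1). Then $T=\Theta(Mt^{-2}\ln^2N)$. Put
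$$w=T/t^4,\qquad D=T/t^2,$$
and note that $D>t^4$.

Given a hypergraph $X$ on $W$, build a graph $G'(X)$ whose $k=t^4$ terminals are the elements of $W$. Its other vertices are as follows.

- Each edge $e\in X$ has $w$ *copies*, each adjacent to the $r$ terminals in $e$.
- There are $2T$ *hubs*, each adjacent to all terminals and all copies.
- The hubs form $t^2$ groups of size $2D$. Each group has a *helper*, adjacent to the hubs of that group and to all terminals.

**LEMMA 6.1.** *If $X$ is covered, then the optimum of TLD-2SP on $G'(X)$ is at most $3D$.*

*Proof.* Take all edges at the helpers. They 2-span the edges between terminals and hubs. Join the $i$th hub to the terminals in the $i$th chosen set, and to the copies of the edges assigned to that set. This 2-spans the edges between terminals and copies.

The degrees are at most $t^2+2D$ at a terminal, $1+t^2+2D$ at a hub, $t^4+2D$ at a helper, and $1$ at a copy. □

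**LEMMA 6.2.** *If $X\sim\mathcal G(W,p)$, then w.h.p. the optimum of TLD-2SP on $G'(X)$ is $\Omega(Dr/\log^3t)$.*

*Proof.* Put $\ell=2\ln M$. For $A\subseteq W$ let
$$\xi_e(A)=\big(|e\cap A|-\ell-2r|A|/N\big)_+ .$$
For a uniform $e\in\Omega$, comparison with sampling with replacement [Hoe63] gives $\mathbb E\exp|e\cap A|\le\exp(2r|A|/N)$. Hence $\mathbb E[\exp\xi_e(A)-1]\le\exp(-\ell)\le1/M$, and
$$\mathbb E_X\exp\sum_{e\in X}\xi_e(A)=\prod_{e\in\Omega}\big(1+p(\exp\xi_e(A)-1)\big)\le\exp(1).$$
Since $\ell\ge2\ln N$, Markov's inequality and a union bound show that w.h.p.
$$\sum_{e\in X}\xi_e(A)\le\ell|A|\qquad\text{for all }A\subseteq W.\tag{8}$$
Also $|X|\ge M/2$ w.h.p. The number of edges between terminals and copies is then at least
$$Mwr/2=\Omega(D^2t^2r/\log^2t).$$
Only hubs can 2-help these edges.

Consider a solution of maximum degree $zD$, and let $A_i$ be the set of terminals joined to hub $i$. Then $\sum_i|A_i|\le NzD$. Hub $i$ is joined to at most $zD$ copies. By (8), it 2-helps at most
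$$zD\big(\ell+2r|A_i|/N\big)+w\ell|A_i|$$
edges between terminals and copies. At most $NzD$ such edges are in the solution itself. Summing, and using $wN=T=t^2D$, we find that at most $D^2(4\ell zt^2+2rz^2)$ of them are 2-spanned. Therefore $z=\Omega(r/\log^3t)$ or $z=\Omega(t/\log t)$. Either bound proves the lemma. □

**THEOREM 6.3.** *Assume Hypothesis 2.2, and let $\delta>0$. No polynomial-time algorithm approximates TLD-2SP with ratio $k^{1/4-\delta}\operatorname{polylog}n$.*

*Proof.* We may assume $\delta<1/4$. Take $\epsilon=\delta$. Run the supposed algorithm on $G'(X)$, and accept if it returns a solution of maximum degree at most $Dt^{1-2\delta}$.

If $X$ is covered, then $n=t^{O(1)}$ and the ratio is $t^{1-4\delta+o(1)}$. By Lemma 6.1 we accept with probability at least $2/3$. By Lemma 6.2 we accept $\mathcal G(W,p)$ with probability $o(1)$. This contradicts Theorem 3.1. □

### 6.2. Finding a good star

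The rest of the paper uses no hypothesis. Put $g=\lceil k^{1/4}\rceil$. We first solve a dense subgraph problem in which one side is small.

Let $(A,B)$ be a bipartite graph with $|A|\le k$, and let $k_1,k_2$ be positive integers. The *size* of a nonempty pair $A'\subseteq A$, $B'\subseteq B$ is $|A'|/k_1+|B'|/k_2$. A subset of one side has its size defined in the same way. The *density* of a pair is its number of edges divided by its size.

**LEMMA 6.4.** *Suppose that some $A^*\subseteq A$ and $B^*\subseteq B$, with $|A^*|=k_1$ and $|B^*|=k_2$, span $\mu\ge1$ edges. Given $k_1$ and $k_2$, one can find in polynomial time a pair of size at most $2g$ and density at least $\mu/(64g)$.*

*Proof.* Let $B_0$ consist of the $gk_2$ vertices of $B$ of largest degree, or of all of $B$ if there are fewer. We try the following *anchors*, each of size at most $g$:

- every single vertex of $A$;
- the set $B_0$;
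- the neighborhood of every $v\in B$ of degree at most $gk_1$.

For each anchor, use Lemma 2.3(d) to find the densest pair whose part on the anchor's side lies in the anchor. If the other part has size above $g$, keep only its vertices of largest degree in the pair, up to size $g$. A pair of density $\kappa$ then retains at least $g\kappa$ edges and has size at most $2g$. So this truncation at most halves the density. It remains to exhibit an anchored pair of density at least $\mu/(32g)$.

Put $b=\mu/k_2\le k_1$. If $b\le g$, take a vertex of $A^*$ with at least $\mu/k_1$ neighbors in $B^*$, together with those neighbors. The density is at least $1/(1/\mu+1/k_2)\ge\mu/(2g)$.

If at least $\mu/2$ of the edges of $(A^*,B^*)$ touch $B_0$, then $(A^*,B^*\cap B_0)$ has density at least $\mu/4$.

Suppose that neither case holds. Let $A^\circ$ be the set of vertices of $A^*$ with at least $\mu/(4k_1)$ neighbors in $B^*$. At least $\mu/4$ edges join $A^\circ$ to $B^*\setminus B_0$. So some $v\in B^*\setminus B_0$ has at least $b/4$ neighbors in $A^\circ$. Moreover $|B_0|=gk_2$, and every vertex of $B_0$ has degree at least $\deg v$.

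If $k_1\ge g^2$ or $\deg v>gk_1$, then $k_1\deg v\ge g^2b/4$. For the second alternative this uses $k_1\ge b>g$. The pair $(A,B_0)$ then has density at least
$$\frac{gk_2\deg v}{g^4/k_1+g}\ \ge\ \frac12\min\Big\{\frac{k_1k_2\deg v}{g^3},\ k_2\deg v\Big\}\ \ge\ \frac\mu{8g}.$$

Otherwise $k_1<g^2$ and the neighborhood of $v$ is an anchor. Take the neighbors of $v$ in $A^\circ$ together with $B^*$. This pair has size at most 2, and it has at least $(b/4)\cdot\mu/(4k_1)\ge\mu/(16g)$ edges. □

Let $E_u$ be a set of edges that each touch a terminal, and let $E_u(S)$ be those that lie inside $S$. Put $\beta=\log_2k+2$ and $\Gamma=1280\,g\beta^2$.

**LEMMA 6.5.** *Give the neighbors of a vertex $x$ positive weights $y_v$. Suppose that a nonempty set $S$ of at most $D$ neighbors satisfies $|E_u(S)|\ge\kappa\,y(S)$, where $\kappa>0$. Given $D$, one can find in polynomial time a nonempty set $S'$ of at most $2gD$ neighbors with $|E_u(S')|\ge\kappa\,y(S')/\Gamma$.*

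*Proof.* Take $S$ minimal under inclusion. Put $f=|E_u(S)|$, and let $d_v$ be the degree of $v$ in $E_u(S)$. Minimality gives $\kappa y_v<d_v$ for all $v\in S$.

For a nonterminal $v$ we have $d_v\le k$. Round $\kappa y_v$ up to the nearest number $2^i$ with $i\ge0$. For a terminal $v$ we have $d_v\le f$. Round $\kappa y_v$ up to the nearest number $2^if/k$ with $i\ge0$. The rounded values are at most $2d_v$ and $2d_v+f/k$, respectively, so they sum to at most $5f$.

The rounded values split the terminals of $S$ into at most $\beta$ classes, and likewise the nonterminals. Hence there are a terminal class $A^*$ and a class $B^*$, possibly equal, such that $\mu\ge f/(2\beta^2)$ ordered pairs in $A^*\times B^*$ are edges of $E_u$. Let $k_1,k_2\le D$ be their cardinalities, and let $\alpha_1,\alpha_2$ be their largest weights. Then $k_i\alpha_i\le5f/\kappa$ for $i=1,2$.

Let $A$ be the set of terminal neighbors of $x$ of weight at most $\alpha_1$. Let $B$ be a separate copy of the set of neighbors of weight at most $\alpha_2$. Join the two sides according to $E_u$. Lemma 6.4 returns a pair of some size $z\le2g$. Let $S'$ be the set of vertices occurring in it. Then
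$$|S'|\le zD,\qquad y(S')\le5fz/\kappa,\qquad|E_u(S')|\ge\frac{\mu z}{128g}\ge\frac{\kappa\,y(S')}\Gamma .$$
The algorithm tries all values of $k_1,k_2,\alpha_1,\alpha_2$ and keeps the set with the best ratio. □

### 6.3. The algorithm and its analysis

**ALGORITHM 6.6.** Run the following for each $D=1,\dots,n$, and output the solution of least maximum degree.

1. Set $E'\leftarrow\emptyset$. Throughout, $E_u$ is the set of edges at terminals that $E'$ does not yet 2-span.
2. Give each vertex $v$ the price $P_v=(1+1/(\Gamma D))^{\deg_{E'}(v)}$. Give each edge $(x,v)$ the price $P_x+P_v$.
3. Form the *candidates*. Each single edge of $E_u$ is a candidate. For each vertex $x$, so is the star from $x$ to the set returned, if any, by Lemma 6.5 with $y_v=P_x+P_v$.
4. Add to $E'$ the candidate that 2-spans the most edges of $E_u$ per unit of price. If $E_u\neq\emptyset$, return to step 2.

Each iteration 2-spans a new edge, so the algorithm runs in polynomial time.

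**THEOREM 6.7.** *Algorithm 6.6 approximates TLD-2SP with ratio $O(k^{1/4}\log^2(2k)\log n)$.*

*Proof.* Consider the run in which $D$ is the optimum, and let $P=\sum_vP_v$. At any time, the edges of an optimal solution have total price at most $DP$. Take these edges singly, and also the star that they form at each vertex. These objects have total price at most $3DP$, and every edge of $E_u$ is 2-spanned by one of them. For a star we count here only the edges between its leaves. So one object 2-spans at least $|E_u|/(3DP)$ edges of $E_u$ per unit of price.

By Lemma 6.5, if the chosen candidate 2-spans $f$ edges of $E_u$, then its price is at most $3\Gamma DPf/|E_u|$. It raises the degree of any vertex by some $j\le2gD\le\Gamma D$, and for such $j$,
$$\Big(1+\frac1{\Gamma D}\Big)^j\le1+\frac{2j}{\Gamma D}.$$
Hence $P$ grows by a factor of at most $1+6f/|E_u|$.

The fractions $f/|E_u|$ sum to at most $1+\ln|E|$ over the run, and initially $P=n$. So at the end $\ln P=O(\log n)$. Every degree is at most $2\Gamma D\ln P=O(\Gamma D\log n)$. □

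**COROLLARY 6.8.** *Assume Hypothesis 2.2. The least $c$ for which TLD-2SP has a polynomial-time approximation with ratio $k^c\operatorname{polylog}n$ is $c=1/4$.* □
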